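\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\Prob{{\mathrm{Prob}}}
\def\mfn{{\mathfrak{n}}}
\def\mfm{{\mathfrak{m}}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\cU{{\cal U}}
\def\qed{\hfill$\Box$\par}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1$^o$.}}
\title{Smoothing aggregated and regular norms beyond order two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski proved that aggregating $K$ regular norms costs only $O(\ln K)$ in second order smoothness. We show that this extends to no order $p\in(2,3]$, and we quantify the failure. For aggregates of $K$ Euclidean norms, in the worst case, approximation with a large constant distortion forces an order $p$ smoothness constant $K^{(p-2)/2}$, while a large constant bound on smoothness forces distortion $K^{1/4}$. Both rates are sharp up to logarithmic factors. General regular norms are worse still. For every $\delta\in(0,1)$ and all large $n$ we construct a norm on $\bR^n$, with second order smoothness constant depending only on $\delta$, whose approximations with distortion $D$ all have order $p$ smoothness constant at least $n^{-\delta}(n/D^2)^{(p-2)/2}$. For every $D\geq3$ this is sharp up to a factor $O_\delta(n^{\delta})$. As a by-product, whenever $2\leq r<s<\infty$ there is an $r$-convex and $s$-concave Banach lattice with no equivalent norm that is uniformly smooth of an order $p\in(2,3]$.
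\end{abstract}

\section{Introduction}
A norm on a finite-dimensional space is {\sl regular}, in the sense of Juditsky and Nemirovski \cite{JN08}, when it is close to a norm whose square has a Lipschitz gradient with a moderate constant. In \cite{JN22} the same authors show that regularity survives under aggregation
$$
\|[x_1;\ldots;x_K]\|=\theta^{1/2}(\|x_1\|_1^2,\ldots,\|x_K\|_K^2)
$$
by a monotone convex homogeneous function $\theta$, at a price logarithmic in $K$. They also show that it passes to factor-norms. We ask whether the {\sl order} of smoothness in these results can be raised. Precise definitions are in Section \ref{sec:def}. For now, call a norm $(p,M)$-smooth, where $2<p\leq3$, if its $p$-th power differs from its second order Taylor polynomial by at most $M$ times the $p$-th power of the norm of the increment.

The question arises in both fields where regular norms are used. In probability, second order smoothness gives deviation bounds for sums of random vectors, whereas Lindeberg's comparison of such a sum with a Gaussian vector needs an order above two. In optimization, first order methods rely on Lipschitz gradients, and Newton-type methods on H\"older continuous Hessians.

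The standard examples point in two directions.
\begin{enumerate}
\item The norm $\|\cdot\|_\infty$ on $\bR^K$, and more generally the maximum of $K$ Euclidean norms, is within a constant factor of a $(3,M)$-smooth norm with $M$ polylogarithmic in $K$.
\item For $2<q<p$, the space $\ell_q$ has no equivalent norm smooth of order $p$. This goes back to Kurzweil \cite{Kur} and Bonic and Frampton \cite{BF}; see \cite[Chapter V]{DGZ} and \cite{HJ} for the general theory, and \cite{NZ} for a recent related result. In finite dimension this obstruction is mild. The norm $\|\cdot\|_q$ on $\bR^n$ is within distortion $n^{(p-2)/(4p)}\leq n^{1/12}$ of $\|\cdot\|_2$ or $\|\cdot\|_p$, and the exponent vanishes as $p\to2$.
\end{enumerate}

Our goal is to find {\sl how far aggregated norms and general regular norms can be from norms smooth of order $p$}. With $M$ kept bounded, the worst-case distortions have exponent $1/4$ in $K$ for aggregates of $K$ Euclidean norms, and exponents arbitrarily close to $1/2$ in $n$ for regular norms on $\bR^n$. Neither exponent depends on $p\in(2,3]$. They are attained by a norm whose fourth power is a polynomial and by a Euclidean norm, respectively. Thus, at the level of exponents, the slightest H\"older continuity of the Hessian costs as much as these very smooth approximations do.

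The proofs use several known ideas. The lower bounds rest on Lindeberg's replacement method, applied to pairwise independent bits in one case and in the form of a Rosenthal-type inequality (cf.\ \cite{Led}) in the other. Set systems with nearly disjoint members give the known lower bounds for succinct approximation of set functions \cite{BDF}, and ellipsoids give upper bounds for that problem \cite{GHIM}. We use both devices. The new ingredients are the two constructions: a set system generated by a random walk, and a hierarchy of exponentially many seminorms of which only few are large at any one point. The upper bounds use standard tools, namely John's ellipsoid, Gaussian convolution, and gauges of level sets (cf.\ \cite{FWZ}).

Section \ref{sec:main} contains the definitions and the main results, Theorems \ref{thagg} and \ref{threg}. Section \ref{sec:ill} applies them to ellitopic norms and to Banach lattices. The proofs are in the appendix.

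\section{Problem statement and main results}\label{sec:main}
\subsection{Smoothness of order two and above}\label{sec:def}
Throughout, $|\cdot|$ is the Euclidean norm and $O(1)$ is an absolute constant. A seminorm $\mfn$ is {\em $\varkappa$-smooth}, $\varkappa\geq1$, if $\Phi=\mfn^2$ is continuously differentiable and
$$
\Phi(x+h)\leq\Phi(x)+\langle\nabla\Phi(x),h\rangle+\varkappa\Phi(h)\quad\forall x,h.
$$
Norms $\|\cdot\|$ and $\mfn$ are {\em within distortion $D$} if, after rescaling $\mfn$, one has
\begin{equation}\label{dist}
\mfn(\cdot)\leq\|\cdot\|\leq D\,\mfn(\cdot).
\end{equation}
The {\em $(\varkappa,\varsigma)$-regular} norms of \cite{JN08,JN22} are those within distortion $\varsigma^2$ of a $\varkappa$-smooth norm. We call $\theta:\bR^K_+\to\bR$ {\em admissible} if it is convex, continuous, monotone, homogeneous of degree 1, and positive outside the origin. We use two known facts.
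\begin{itemize}
\item[{\bf A.}] {\sl For $2\leq q<\infty$, the norm $\|\cdot\|_q$ is $(q-1)$-smooth} \cite{JN08}.
\item[{\bf B.}] {\sl For admissible $\theta$, the norm $\theta^{1/2}(|x_1|^2,\ldots,|x_K|^2)$ is $(O(1)\ln(K+1),O(1))$-regular.} This is \cite[Theorem 2.1]{JN22} for Euclidean blocks.
\end{itemize}

From now on $p=2+\alpha$ with $0<\alpha\leq1$. A norm $\mfn$ is {\em $(p,M)$-smooth} if for every $x$ there is a polynomial $P_x$ of degree at most 2 such that
\begin{equation}\label{smooth}
|\mfn^p(x+h)-P_x(h)|\leq M\,\mfn^p(h)\quad\forall h.
\end{equation}
Taking $x=0$ shows that $M\geq1$. The property is preserved by rescaling and by restriction to subspaces. For $q\geq4$, the $\ell_q$-sum $(\sum_i|x_i|^q)^{1/q}$ of any number of Euclidean norms is $(p,O(1)q^4)$-smooth; see the example after Lemma \ref{lemgauge}.

\subsection{Main results}
For $r\geq2$ and admissible $\theta$, the {\em $r$-aggregate} of $K$ Euclidean norms is the norm
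$$
\|[x_1;\ldots;x_K]\|=\theta^{1/r}(|x_1|^r,\ldots,|x_K|^r),\qquad x_i\in\bR^{n_i}.
$$
The aggregation of \cite{JN22} is the case $r=2$. Every $r$-aggregate is also a $2$-aggregate, because $t\mapsto\theta^{2/r}(t_1^{r/2},\ldots,t_K^{r/2})$ is admissible.

\begin{theorem}\label{thagg}
There are absolute constants $c>0$ and $D_0$ such that the following holds for all $K\geq2$ and $r\geq2$.
\begin{itemize}
\item[{\rm(i)}] For every $D\geq1$ there is a family $\cS$ of sets covering $\{1,\ldots,K\}$ such that the $r$-aggregate
\begin{equation}\label{setnorm}
\|x\|=\max_{S\in\cS}\Big(\sum_{i\in S}|x_i|^r\Big)^{1/r},\quad x\in\bR^K,
\end{equation}
has the following property. For every $p\in(2,3]$, any $(p,M)$-smooth norm within distortion $D$ of $\|\cdot\|$ satisfies
$$
M\geq\frac{c}{(\ln K)^{p-1}}\left(\frac{K}{(3D)^{2r}}\right)^{\alpha/2}.
$$
\item[{\rm(ii)}] For $D\geq D_0$, every $r$-aggregate of $K$ Euclidean norms is within distortion $D$ of a $(p,M)$-smooth norm with $M\leq O(1)(\ln K)^2\max[1,K/D^2]^{\alpha/2}$.
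\item[{\rm(iii)}] Every $r$-aggregate of $K$ Euclidean norms is within distortion $K^{1/(2r)}$ of a weighted $\ell_{2r}$-sum of these norms, which is $(p,O(1)r^4)$-smooth.
\end{itemize}
\end{theorem}

Without the aggregated structure the lower bound becomes stronger, and it is nearly attained in the whole range $D\geq3$.

\begin{theorem}\label{threg}
{\rm(i)} For every $\delta\in(0,1)$ and $n\geq n_0(\delta)$ there is an $O(1)\delta^{-4}$-smooth norm $\|\cdot\|$ on $\bR^n$ with the following property. For all $p\in(2,3]$ and $D\geq1$, any $(p,M)$-smooth norm within distortion $D$ of $\|\cdot\|$ satisfies
$$
M\geq n^{-\delta}\,(n/D^2)^{\alpha/2}.
$$
{\rm(ii)} For $D\geq3$, every $\varkappa$-smooth norm on $\bR^n$ is within distortion $D$ of a $(p,M)$-smooth norm with
$$
M\leq O(1)\varkappa^2\max[1,n/D^2]^{\alpha/2}.
$$
The new norm can be chosen invariant under all linear isometries of the given one.
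\end{theorem}

In particular, the norm in (i) needs distortion at least $n^{1/2-2\delta/\alpha}$ to reach $M\leq n^\delta$. By John's theorem, distortion $\sqrt n$ makes any norm on $\bR^n$ Euclidean.

The last operation studied in \cite{JN22} is passing to a factor-norm.

\begin{proposition}\label{propfact}
Let $D\geq1$, $b=\lceil(4D)^4\rceil$, $n\geq b$ and $m=\lfloor n/b\rfloor$. The norm $(|y|^4+m\|z\|_4^4)^{1/4}$ on $\bR^n\times\bR^n$ is $(p,O(1))$-smooth. However, any $(p,M)$-smooth norm within distortion $D$ of its factor-norm under the mapping $[y;z]\mapsto y+z$ satisfies $M\geq\frac14(2D)^{-p}m^{\alpha/2}$.
\end{proposition}

\paragraph{Remark.} None of the three main statements of \cite{JN22} has an analogue of order $p>2$ with polylogarithmic losses. For Theorem 2.1 and Proposition 2.1 of \cite{JN22} this is immediate from the above. Theorem 2.2 of \cite{JN22} assumes in addition that $\theta$ is a regular absolute norm. To cover it, take $r=4$ in (\ref{setnorm}). The resulting norm is the $2$-aggregate with $\theta(t)=\max_{S\in\cS}(\sum_{i\in S}t_i^2)^{1/2}$, and this $\theta$ is $(O(1)\ln(K+1),O(1))$-regular by {\bf B}.

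The bounds of Theorem \ref{thagg} match, up to logarithmic factors, at the two ends $D\asymp1$ and $D\approx K^{1/(2r)}$ for fixed $r$ and $p$. We do not determine the optimal $M$ for aggregates at intermediate distortions.

\section{Illustration: ellitopic norms and Banach lattices}\label{sec:ill}
\paragraph{Ellitopic norms.} A {\em basic ellitope} with $K$ constraints \cite{JN20} is a set
$$
\{x:\exists t\in\cT:\ x^TT_ix\leq t_i,\ i\leq K\},
$$
where $T_i\succeq0$, $\sum_iT_i\succ0$, and $\cT=\{t\geq0:\theta(t)\leq1\}$ for an admissible $\theta$. It is the unit ball of the {\em basic ellitopic norm} $\theta^{1/2}(x^TT_1x,\ldots,x^TT_Kx)$. These norms are $(O(1)\ln(K+1),O(1))$-regular \cite[Theorem 3.1]{JN22}. Above order two the picture is different.

\begin{theorem}\label{thell}
There are absolute constants $D_0,M_0$ such that the following holds for $K\geq3$ and $p\in(2,3]$. Call a pair $(D,M)$ feasible if every basic ellitopic norm with $K$ constraints is within distortion $D$ of a $(p,M)$-smooth norm.
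\begin{itemize}
\item[{\rm(i)}] For $D\geq D_0$, the infimum of the feasible $M$ lies between $c(D)K^{\alpha/2}(\ln K)^{-2}$ and $O(1)K^{\alpha/2}(\ln K)^2$.
\item[{\rm(ii)}] For $M\geq M_0$, the infimum of the feasible $D$ lies between $c(p,M)K^{1/4}(\ln K)^{-1/\alpha}$ and $K^{1/4}$.
\end{itemize}
Here $c(D)$ and $c(p,M)$ are positive and depend only on their arguments.
\end{theorem}

\paragraph{Banach lattices.} A space with a 1-unconditional basis is {\em $r$-convex} (with constant 1) if
$$
\Big\|\Big(\sum_j|x^j|^r\Big)^{1/r}\Big\|\leq\Big(\sum_j\|x^j\|^r\Big)^{1/r}
$$
for all finite families $\{x^j\}$, the operations on the left being coordinatewise. It is {\em $s$-concave} if the reverse inequality holds with $s$ in place of $r$. The classical example $\ell_q$, $q<p$, is not $p$-convex, and in Orlicz spaces enough convexity does yield renormings of higher smoothness \cite{MT}. For general lattices no amount of convexity does.

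\begin{theorem}\label{thlat}
Let $2\leq r<s<\infty$. There is an $r$-convex and $s$-concave Banach space with a 1-unconditional basis which has no equivalent $(p,M)$-smooth norm for any $p\in(2,3]$ and $M<\infty$.
\end{theorem}

For instance, one may take $r=4$ and $s$ arbitrarily close to 4, although for $r=s=4$ the space is $\ell_4$.

\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{thagg}.(i)}\label{sec:A1}
We compare two random walks in $\bR^K$ whose steps have the same first two moments. We build a norm (\ref{setnorm}) that tells their endpoints apart, and then show that a $(p,M)$-smooth norm with small $M$ cannot do so.

Let $L=\ln K$, and let $N$ be an integer with
\begin{equation}\label{range}
130^2L\leq N\leq K/(1600L).
\end{equation}
Put $A=130\sqrt{L/N}\leq1$ and $\beta_0=\sqrt{NL/K}\leq1/40$.

\step{1} Let $X\in\{0,1\}^K$ have pairwise independent unbiased entries and take at most $2K$ values. For example, choose $d$ with $K<2^d\leq2K$ and distinct nonzero $v_1,\ldots,v_K\in\mathbf{F}_2^d$, and set $X_i=\langle\omega,v_i\rangle$ with $\omega$ uniform in $\mathbf{F}_2^d$. Let $Y$ be uniform on $\{0,1\}^K$. Every polynomial of degree at most 2 has the same mean under $X$ and $Y$.

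Let $Z$ and $Z'$ be sums of $N$ independent copies of $X$ and of $Y$, respectively. All their entries are binomial with parameters $(N,1/2)$. The entries of $Z$ are pairwise independent, and those of $Z'$ are independent.

\step{2} Let $\pi(j)=\Prob\{Z_1\geq j\}$. Let $k$ be the largest integer with $\pi(k)\geq\beta_0$, and set $\beta=\pi(k)$. We claim that
\begin{equation}\label{hazard}
\pi(j)\leq e^{A/2}\pi(j+1)\quad\forall j\leq k.
\end{equation}
Let $R=\lceil\sqrt{NL}\rceil\leq2\sqrt{NL}$. Since $K^{-1/2}\leq\beta_0\leq1/2$, symmetry and Hoeffding's inequality give $\lfloor N/2\rfloor\leq k\leq N/2+R$. Hence $N/2\leq k+R\leq N/2+2R\leq N$. The entropy bound for binomial coefficients implies
$$
\Prob\{Z_1=j\}\geq(N+1)^{-1}\exp\{-4(j-N/2)^2/N\},\qquad0\leq j\leq N,
$$
so $\pi(k+R)\geq e^{-65L}$. The binomial tail is log-concave, that is, $\pi(j)/\pi(j+1)$ is nondecreasing in $j$. For $j\leq k$ this ratio is therefore at most $(\pi(k)/\pi(k+R))^{1/R}\leq e^{65L/R}\leq e^{A/2}$, as claimed. In particular, $\beta_0\leq\beta<2\beta_0$ and $\beta K\geq\beta^2K\geq NL\geq8$.

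Put $\phi(z)=\min[1,e^{A(z-k)}]$, and let $\phi$ act on vectors entrywise. For integer $z$ we have $\phi(z)=(1-e^{-A})\sum_{j\geq0}e^{-Aj}\mathbf{1}\{z\geq k-j\}$. Hence (\ref{hazard}) gives
\begin{equation}\label{mean}
\bE\,\phi(Z_1)\leq\beta\,\frac{1-e^{-A}}{1-e^{-A/2}}\leq2\beta.
\end{equation}

\step{3} Let $S(z)=\{i:z_i\geq k\}$. Define $\cS$ to consist of all singletons and all sets $S(z)$ of cardinality at most $2\beta K$ for which $z$ is a possible value of $Z$. The number of sets is at most $(2K)^N+K\leq e^{2NL}\leq e^{2\beta^2K}$. Let $\|\cdot\|$ be given by (\ref{setnorm}).

The cardinality of $S(Z)$ has mean $\beta K$ and, by pairwise independence, variance at most $\beta K$. By Chebyshev's inequality it lies in $[\beta K/2,2\beta K]$ with probability at least $1/2$. Since $\phi(Z_i)=1$ for $i\in S(Z)$,
\begin{equation}\label{large}
\bE\|\phi(Z)\|^p\geq\tfrac12(\beta K/2)^{p/r}.
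\end{equation}
On the other hand, $W:=\|\phi(Z')\|^r\leq\max_{S\in\cS}\sum_{i\in S}\phi(Z_i')$. By (\ref{mean}), $\bE e^{\phi(Z_i')}\leq1+2(e-1)\beta\leq e^{3.5\beta}$. Independence now gives $\bE e^W\leq e^{2\beta^2K}e^{7\beta^2K}$. Thus $\Prob\{W>9\beta^2K+t\}\leq e^{-t}$ for $t\geq0$. Since $p/r\leq2$, we conclude that
\begin{equation}\label{small}
(\bE W^2)^{1/2}\leq9\beta^2K+\sqrt2\leq10\beta^2K,\qquad\bE\|\phi(Z')\|^p\leq(10\beta^2K)^{p/r}.
\end{equation}

\step{4} The comparison of the two walks is as follows.
\begin{lemma}\label{lemwalk}
Let an absolute norm $\|\cdot\|'$ on $\bR^K$ be within distortion $D$ of a $(p,M)$-smooth norm, and let $2MN(2A)^p\leq1$. Then
$$
\bE(\|\phi(Z)\|')^p\leq eD^p\,\bE(\|\phi(Z')\|')^p.
$$
\end{lemma}
{\bf Proof.} Let $\mfn$ be the smooth norm, scaled so that $\mfn\leq\|\cdot\|'\leq D\mfn$. Averaging $\mfn^p$ over changes of signs of the coordinates preserves these inequalities and (\ref{smooth}). We may therefore assume that $\mfn$ is absolute, and hence monotone on $\bR^K_+$. Let $F=\mfn^p$.

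Fix $z$, and put $x=\phi(z)$ and $w_i=\phi(z_i+1)-\phi(z_i)$. Then $0\leq w\leq(e^A-1)x\leq2Ax$. For $h\in\{0,1\}^K$ we have exactly $\phi(z+h)=x+w\circ h$, where $\circ$ is the entrywise product. By monotonicity, $F(w\circ h)\leq(2A)^pF(x)$ and $F(x)\leq F(\phi(z+h))$. As $P_x(w\circ X)$ and $P_x(w\circ Y)$ have equal means, (\ref{smooth}) yields
$$
\bE F(\phi(z+X))\leq\bE F(\phi(z+Y))+2M(2A)^pF(x)\leq(1+1/N)\,\bE F(\phi(z+Y)).
$$
Replace the $N$ summands of $Z$ one at a time, conditioning each time on the other summands. This gives $\bE F(\phi(Z))\leq e\,\bE F(\phi(Z'))$, and the lemma follows. \qed

\step{5} Given $D$, take $N=\lfloor K/(1600L(3D)^{2r})\rfloor$. If $N<130^2L$, then $K/(3D)^{2r}\leq O(1)L^2$. In this case, for a small enough $c$, the claim holds for any $\cS$ because $M\geq1$.

Otherwise (\ref{range}) holds, and $20\beta<40\beta_0\leq(3D)^{-r}$. If we had $2MN(2A)^p\leq1$, then Lemma \ref{lemwalk}, (\ref{large}) and (\ref{small}) would give $(20\beta)^{-p/r}\leq2eD^p\leq(3D)^p$, a contradiction. Therefore
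$$
M>\frac1{2N(2A)^p}=\frac{N^{\alpha/2}}{2\cdot260^pL^{p/2}}.
$$
It remains to use $N\geq K/(3200L(3D)^{2r})$ and $\alpha/2+p/2=p-1$. \qed

\subsection{Proof of Theorem \ref{threg}.(i)}
\subsubsection{Preliminary step}
We shall aggregate exponentially many seminorms, so we cannot afford a loss logarithmic in their number. The next lemma avoids this loss when few of them are large at any one point.

\begin{lemma}\label{lemsparse}
Let $q\geq2$ and $s\geq1$. Let $\mfm$ be a $\varkappa$-smooth norm, and let $\rho_1,\ldots,\rho_R$ be $(q-1)$-smooth seminorms on $\bR^n$. Assume that for each $x\neq0$ at most $s$ indices satisfy $\rho_i(x)\geq\mfm(x)$. Then
\begin{equation}\label{Psi}
\Psi(x)=\min_{t\geq\mfm(x)}\Big\{s^{2/q}t^2+\Big(\sum_i[\rho_i(x)-t]_+^q\Big)^{2/q}\Big\}
\end{equation}
is the square of a $(\varkappa+8q)$-smooth norm, and $\rho_i^2\leq2\Psi$ for all $i$.
\end{lemma}
{\bf Proof.} As a partial minimum of a convex function over a convex cone, $\Psi$ is convex. It is also even, homogeneous of degree 2, and positive outside the origin, so it is the square of a norm. Clearly $s^{2/q}\mfm^2\leq\Psi$. For every set $I$ of at most $s$ indices, the bound $\rho_i\leq t+[\rho_i-t]_+$ gives
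\begin{equation}\label{sub}
\|(\rho_i(h))_{i\in I}\|_q^2\leq2\Psi(h)\quad\forall h.
\end{equation}

Fix $x\neq0$ and $h$. Let $t$ be a minimizer in (\ref{Psi}), and let $I=\{i:\rho_i(x)\geq t\}$. This set has at most $s$ elements. Put
$$
t_\epsilon=\big(t^2-\mfm^2(x)+\mfm^2(x+\epsilon h)\big)^{1/2}\geq\mfm(x+\epsilon h).
$$
As a function of $\epsilon$, $t_\epsilon$ is convex and $\mfm(h)$-Lipschitz. Hence $t_\epsilon\geq t+\epsilon\eta$ for some $\eta$ with $|\eta|\leq\mfm(h)$. For $i\in I$, smoothness of $\rho_i$ and concavity of the square root give
$$
\rho_i(x+\epsilon h)\leq\rho_i(x)+\epsilon\rho_i'+\epsilon^2c_i,\qquad|\rho_i'|\leq\rho_i(h),\quad c_i=\frac{q\rho_i^2(h)}{2\rho_i(x)}.
$$
For $i\notin I$ and small $|\epsilon|$ we have $\rho_i(x+\epsilon h)<t_\epsilon$. For $i\in I$ put $y_i=\rho_i(x)-t\in[0,\rho_i(x)]$ and $w_i=\rho_i'-\eta$. Using $t_\epsilon$ in (\ref{Psi}) and then {\bf A}, we obtain
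\begin{align*}
\Psi(x+\epsilon h)&\leq s^{2/q}t_\epsilon^2+\|y+\epsilon w+\epsilon^2c\|_q^2\\
&\leq\Psi(x)+\ell\epsilon+\epsilon^2\big[\varkappa s^{2/q}\mfm^2(h)+\langle\nabla\|y\|_q^2,c\rangle+q\|w\|_q^2\big]+O(|\epsilon|^3),
\end{align*}
with $\ell$ independent of $\epsilon$.

The first term in brackets is at most $\varkappa\Psi(h)$. The second vanishes when $y=0$. Otherwise, by H\"older's inequality and (\ref{sub}), it satisfies
$$
2\|y\|_q^{2-q}\sum_{i\in I}y_i^{q-1}c_i\leq q\|y\|_q^{2-q}\sum_{i\in I}y_i^{q-2}\rho_i^2(h)\leq2q\Psi(h).
$$
Finally, $\|w\|_q\leq\sqrt{2\Psi(h)}+s^{1/q}\mfm(h)$, so the third term is at most $6q\Psi(h)$.

Consequently, on every line the continuous function $\epsilon\mapsto\Psi(x+\epsilon h)-(\varkappa+8q)\epsilon^2\Psi(h)$ has a nonpositive upper symmetric second derivative everywhere. (At a point where $x+\epsilon h=0$ this follows from homogeneity.) Such a function is concave. Since $\Psi$ is also convex, it is differentiable along every line, and hence continuously differentiable. The concavity just proved then gives the smoothness inequality. \qed

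\subsubsection{The construction}
Fix an integer $J\geq2$, and let $1\leq m\leq n$ be integers. In this section ``$n$ large'' means larger than a quantity depending only on $J$. Set
$$
b=n^{2J+6},\quad q=2J(J+1)(2J+7),\quad\lambda=2b^{1/q}\sqrt{(2J+1)\ln(2b)},\quad\Lambda=6\lambda n^{1/q}.
$$
Since $(bn)^{(J+1)/q}=n^{1/(2J)}$, for large $n$ we have
\begin{equation}\label{Lam}
7\Lambda^{J+1}\leq n^{1/J}.
\end{equation}

\step{1} An {\em array} is a family $U=(u_{il})_{i\leq m,\,l\leq b}$ of vectors in $\bR^n$. Its $i$-th row has {\em covariance} $b^{-1}\sum_lu_{il}u_{il}^T$. By {\bf A}, the seminorm
$$
\rho_U(x)=\Big(\sum_{i\leq m}\|(\langle u_{il},x\rangle)_{l\leq b}\|_q^2\Big)^{1/2}
$$
is $(q-1)$-smooth. The {\em transversal sums} of $U$ are the $(2b)^m$ vectors
$$
v=m^{-1/2}\sum_{i\leq m}\epsilon_iu_{i,l_i},\qquad\epsilon_i=\pm1,\quad1\leq l_i\leq b.
$$
Each of them satisfies $|\langle v,x\rangle|\leq\rho_U(x)$. All lists and averages below count multiplicities.

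For $j=0,\ldots,J$ we construct a norm $\|\cdot\|_{(j)}$ and a list $\cU_j$ of $(2b)^{jm}$ arrays. Let $V_j$ be the list of all transversal sums of all arrays in $\cU_j$, and let $g$ be a standard Gaussian vector in $\bR^n$. We require the following.
\begin{itemize}
\item[(a)] The norm $\|\cdot\|_{(j)}$ is $8q(j+1)$-smooth, and $\rho_U\leq\|\cdot\|_{(j)}$ for all $U\in\cU_j$.
\item[(b)] All entries $u$ of arrays in $\cU_j$ satisfy $|u|\leq n^{j/2}$. All row covariances are within $j/(2Jn)$ of $I_n/n$ in the spectral norm.
\item[(c)] $(\bE\|g\|_{(j)}^3)^{1/3}\leq\Lambda^{j+1}\sqrt m$.
\item[(d)] If $j\geq1$, the average of any nonnegative function over the entries of the arrays in $\cU_j$ is at most twice its average over $V_{j-1}$.
\end{itemize}
The list $\cU_0$ consists of one array $U$, each row of which contains each standard basis vector $b/n$ times. Put $\|x\|_{(0)}=\rho_U(x)=\sqrt m\,(b/n)^{1/q}\|x\|_q$. Then (a) and (b) are clear. For large $n$, (c) follows from $(\bE\|g\|_q^q)^{1/q}\leq n^{1/q}\sqrt q$.

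\step{2} Suppose that level $j<J$ has been built. Let $R=(2b)^{(j+1)m}$ be the length of $V_j$. Form $\cU_{j+1}$ from $R$ random arrays, with all entries drawn independently and uniformly from $V_j$. By (a), each new array satisfies
\begin{equation}\label{crude}
\rho_U\leq\sqrt m\,b^{1/q}\|\cdot\|_{(j)}.
\end{equation}

At a fixed point a much better bound is likely. Let $\|x\|_{(j)}\leq1$, and let $v$ be uniform on $V_j$. Condition on the array and the indices $l_i$ that produce $v$. Then $\sqrt m\langle v,x\rangle$ is a Rademacher sum of variance at most 1, whence $\bE\exp\{m\langle v,x\rangle^2/4\}\leq\sqrt2$. For each row of a new array it follows that
$$
\bE\exp\{m\max_l\langle u_{il},x\rangle^2/4\}\leq2b.
$$
The rows are independent, and $\rho_U^2(x)\leq b^{2/q}\sum_i\max_l\langle u_{il},x\rangle^2$. Therefore
\begin{equation}\label{tail}
\Prob\{\rho_U(x)\geq\lambda\}\leq(2b)^m\exp\{-m\lambda^2b^{-2/q}/4\}=(2b)^{-2Jm}\leq R^{-2}.
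\end{equation}

Take an $m^{-1/2}$-net with at most $(3\sqrt m)^n$ points in the unit ball of $\|\cdot\|_{(j)}$, distances being measured in this norm. By (\ref{tail}), the probability that $n$ or more arrays have $\rho_U\geq\lambda$ at one and the same net point is at most $(3\sqrt m)^nR^nR^{-2n}$. This tends to zero as $n\to\infty$. Outside this event, (\ref{crude}) and $b^{1/q}\leq\lambda$ show that
\begin{equation}\label{few}
\hbox{for each $x\neq0$, fewer than $n$ arrays $U\in\cU_{j+1}$ satisfy $\rho_U(x)\geq2\lambda\|x\|_{(j)}$.}
\end{equation}
Define $\|\cdot\|_{(j+1)}=\sqrt{2\Psi}$, where $\Psi$ is given by (\ref{Psi}) with $\mfm=2\lambda\|\cdot\|_{(j)}$, $s=n$, and the seminorms $\rho_U$, $U\in\cU_{j+1}$. When (\ref{few}) holds, Lemma \ref{lemsparse} gives (a) at level $j+1$.

\step{3} We check the other three requirements.

{\em Requirement (c).} From (\ref{Psi}),
$$
\|x\|_{(j+1)}\leq\sqrt2\,n^{1/q}\max\big[2\lambda\|x\|_{(j)},\ \max_U\rho_U(x)\big].
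$$
For fixed $x$, by (\ref{tail}), the right-hand side is at most $\frac12\Lambda\|x\|_{(j)}$ with probability at least $1-1/R$. By (\ref{crude}), it never exceeds $\sqrt m$ times this quantity. As $R\geq m^{3/2}$, the mean of $\|x\|_{(j+1)}^3$ over the choice of arrays is at most $\frac14\Lambda^3\|x\|_{(j)}^3$. By Fubini's theorem and Markov's inequality, (c) fails with probability at most $1/4$.

{\em Requirement (b).} Every $v\in V_j$ has $|v|\leq\sqrt m\,n^{j/2}\leq n^{(j+1)/2}$, so the entries of $vv^T$ are bounded by $n^J$ in magnitude. The average of $vv^T$ over $V_j$ equals the average of the row covariances of level $j$. By Hoeffding's inequality, a given entry of a new row covariance deviates from its mean by more than $1/(2Jn^2)$ with probability at most $2\exp\{-n^2/(8J^2)\}$. There are at most $n^3(2b)^{Jn}$ such entries. With probability tending to 1, every new row covariance is thus within $1/(2Jn)$ of its mean in the spectral norm, which gives (b).

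{\em Requirement (d).} The number of times a given position of $V_j$ is drawn is binomial with mean $mb$. By Chernoff's bound, the probability that some position is drawn more than $2mb$ times is at most $Re^{-mb/3}\leq((2b)^Je^{-b/3})^m$, which tends to zero.

All these estimates are uniform in $m$. For large $n$, some realization therefore satisfies (a)--(d), and the induction is complete.

\subsubsection{Completing the proof}
\step{4} Let $\|\cdot\|=\|\cdot\|_{(J)}$, and let $\mfn$ be a $(p,M)$-smooth norm satisfying (\ref{dist}). We claim that, for large $n$,
\begin{equation}\label{claim}
D\leq n^{-1/J}\sqrt{n/m}\quad\Rightarrow\quad M>\tfrac12n^{-2/J}m^{\alpha/2}.
\end{equation}
Assume that the conclusion fails, so that $\mu:=Mm^{-\alpha/2}$ satisfies $2\mu\leq n^{-2/J}\leq1/2$. Put $F=\mfn^p$ and $\gamma=\Lambda^{J+1}\sqrt{2m/n}$. By (c) and Jensen's inequality, $\bE F(G)\leq\gamma^p$ for every centered Gaussian vector $G$ with covariance at most $2I_n/n$.

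Let $a_j$ be the average of $F$ over the entries of the arrays in $\cU_j$, and let $f_j$ be its average over $V_j$. A random transversal sum of a fixed $U\in\cU_j$ is a sum of independent centered vectors $X_i=m^{-1/2}\epsilon_iu_{i,l_i}$. Let $Y_i$ be independent centered Gaussian vectors with the same covariances. By (b), $\bE F(\sum_iY_i)\leq\gamma^p$ and $\bE F(Y_i)\leq m^{-p/2}\gamma^p$. Applying Lemma \ref{lemlind}, averaging over $U$, and invoking (d), we get
$$
f_j\leq\gamma^p+\mu(a_j+\gamma^p)\leq2\gamma^p+\mu a_j\quad(j\leq J),\qquad a_{j+1}\leq2f_j\quad(j<J).
$$
For each basis vector $e_l$, Jensen's inequality gives $\|e_l\|\leq2\bE\|g\|\leq\sqrt{2n}\,\gamma$. Thus $a_0\leq n^2\gamma^p$, and the recurrence yields
$$
f_J\leq4\gamma^p+(2\mu)^Ja_0\leq5\gamma^p.
$$

On the other hand, a transversal sum $v$ of $U\in\cU_J$ satisfies $|v|^2\leq\rho_U(v)\leq\|v\|\leq D\mfn(v)$. By (b), the average of $|v|^2$ over $V_J$ is at least $1/2$. Hence $1/(2D)\leq f_J^{1/p}\leq\sqrt5\,\gamma$. By (\ref{Lam}), this implies $D>n^{-1/J}\sqrt{n/m}$, and (\ref{claim}) is proved.

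\step{5} It remains to obtain one norm that works for all $D$. Let $J=\lceil4/\delta\rceil$ and $\nu=\lfloor n/J\rfloor$. Carry out the construction on $J$ copies of $\bR^\nu$, with $m=m_k=\lfloor\nu^{k/J}\rfloor$ for $k=0,\ldots,J-1$. Let $\|\cdot\|$ be the $\ell_2$-sum of the resulting norms and of the Euclidean norm on the remaining coordinates. Its smoothness constant is at most $8q(J+1)\leq O(1)\delta^{-4}$.

If $D^2\leq\nu^{1-2/J}$, take the largest $k$ with $\nu^{k/J}\leq\nu^{1-2/J}/D^2$. Then $m_k\geq\nu^{1-3/J}/(2D^2)$. Restricting to the $k$-th copy and applying (\ref{claim}), we obtain
$$
M\geq\tfrac14\nu^{-7/(2J)}(\nu/D^2)^{\alpha/2}.
$$
If $D^2>\nu^{1-2/J}$, the same bound follows from $M\geq1$. Since $7/(2J)<\delta$ and $\nu\geq n/(2J)$, the theorem follows for large $n$. \qed

\subsection{Proofs of the upper bounds}
\paragraph{Theorem \ref{threg}.(ii).} Choose coordinates in which the minimal volume ellipsoid containing the unit ball of $\|\cdot\|$ is the Euclidean unit ball. Then $|\cdot|\leq\|\cdot\|$. By John's theorem \cite{John}, $I_n=\sum_ic_iu_iu_i^T$ with $c_i>0$, $\sum_ic_i=n$ and $\|u_i\|=1$. A standard Gaussian vector $g$ is thus distributed as $\sum_i\sqrt{c_i}\,\xi_iu_i$, with independent standard normal $\xi_i$. Adding the terms one at a time and using $\varkappa$-smoothness, we get $\bE\|g\|^2\leq\varkappa n$.

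Let $\sigma=(\varkappa n)^{-1/2}$, $t=D/3\geq1$ and $\mfm^2(x)=\|x\|^2+t^2|x|^2$. Put
$$
H(x)=\tfrac13\big[\bE\|x+\sigma g\|^2-\bE\|\sigma g\|^2+t^2|x|^2\big].
$$
This function is smooth, even and convex, with $H(0)=0$ and $\mfm^2-1\leq3H\leq2\mfm^2+1$. The gauge $\mfn$ of $\{H\leq1\}$ therefore satisfies $\mfm/2\leq\mfn\leq\mfm$. It is within distortion $2\sqrt{1+t^2}\leq D$ of $\|\cdot\|$.

The symmetric second difference quotients of $\|\cdot\|^2$ in a direction $h$ lie in $[0,2\varkappa\|h\|^2]$. Hence $H''(x)[h,h]\leq3\varkappa\mfn^2(h)$. The total variation distance between $x+\sigma g$ and $y+\sigma g$ is at most $\min[1,|x-y|/\sigma]$, and $|\cdot|\leq2\mfn/t$. Consequently,
$$
|H''(x)[h,h]-H''(y)[h,h]|\leq\varkappa\|h\|^2(|x-y|/\sigma)^\alpha\leq O(1)\varkappa(\varkappa n/D^2)^{\alpha/2}\mfn^\alpha(x-y)\mfn^2(h).
$$
Lemma \ref{lemgauge} gives the required bound on $M$. The ellipsoid is unique, so every linear isometry of $\|\cdot\|$ is orthogonal and preserves $H$ and $\mfn$. \qed

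\paragraph{Theorem \ref{thagg}.(ii).} It suffices to treat $r=2$. Assume first that all blocks are 3-dimensional. By {\bf B}, the aggregate is within distortion $O(1)$ of an $O(1)\ln K$-smooth norm. Averaging the square of that norm over the block-orthogonal group $\mathrm{O}(3)^K$ preserves both properties. Theorem \ref{threg}.(ii) with $n=3K$ now provides a norm with the required $D$ and $M$. By invariance, it has the form $\psi(|x_1|,\ldots,|x_K|)$.

For blocks of arbitrary dimensions, define $\mfn$ by the same formula. Any three vectors $x,h,h'$ lie in a product of subspaces of dimension at most 3, on which $\mfn$ is isometric to a restriction of the norm just built. So $\mfn$ is a norm. Moreover, the first and second derivatives of $\epsilon\mapsto\mfn^p(x+\epsilon h)$ at 0 are a linear and a quadratic form of $h$ on every two-dimensional subspace. By additivity and the parallelogram identity, they are such forms on the whole space. They define $P_x$, and (\ref{smooth}) holds with the same $M$. \qed

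\paragraph{Theorem \ref{thagg}.(iii).} The function $\theta(|t_1|,\ldots,|t_K|)$ is an absolute norm. The minimal volume ellipsoid containing its unit ball is invariant under changes of signs, and so is diagonal. By John's theorem there are $w_i>0$ such that
$$
\Big(\sum_iw_it_i^2\Big)^{1/2}\leq\theta(t)\leq\sqrt K\Big(\sum_iw_it_i^2\Big)^{1/2},\qquad t\geq0.
$$
Substitute $t_i=|x_i|^r$ and take $r$-th roots. \qed

\subsection{Proof of Proposition \ref{propfact}}
The original norm is an $\ell_4$-sum of Euclidean norms, and so is $(p,O(1))$-smooth. Let $\|\cdot\|$ be the factor-norm, so that $\|x\|\leq\min[|x|,m^{1/4}\|x\|_4]$. Let $\mfn$ be a $(p,M)$-smooth norm satisfying (\ref{dist}).

Take $m$ disjoint groups of $b$ coordinates. Let $X_i=\pm m^{-1/2}e_l$, with a random sign and with $l$ uniform in the $i$-th group. Let $Y_i$ have independent symmetric entries $\pm(mb)^{-1/2}$ on this group and zeros elsewhere. Take all these vectors independent. Then $X_i$ and $Y_i$ are centered, have equal covariances, and have norms at most $m^{-1/2}$. Also $\|\sum_iY_i\|\leq b^{-1/4}\leq1/(4D)$.

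If $v=\sum_iX_i$ and $v=y+z$, then $1=\langle v,y+z\rangle\leq|y|+m^{1/4}\|z\|_4$. Hence $\|v\|\geq1/2$. Lemma \ref{lemlind} gives $(2D)^{-p}\leq(4D)^{-p}+2Mm^{-\alpha/2}$, and the claim follows. \qed

\subsection{Proofs of Theorems \ref{thell} and \ref{thlat}}
\paragraph{Theorem \ref{thell}.} A basic ellitopic norm is the composition of a $2$-aggregate with the embedding $x\mapsto[T_1^{1/2}x;\ldots;T_K^{1/2}x]$. The upper bounds thus follow from Theorem \ref{thagg}.(ii)--(iii). For $r=2$, the norm (\ref{setnorm}) is basic ellitopic, with $T_i=e_ie_i^T$ and $\theta(t)=\max_{S\in\cS}\sum_{i\in S}t_i$. Every feasible pair therefore satisfies $M(3D)^{2\alpha}\geq cK^{\alpha/2}(\ln K)^{-2}$, which gives both lower bounds. \qed

\paragraph{Theorem \ref{thlat}.} For large $K$, carry out the construction of Section \ref{sec:A1} with $N=\lfloor\sqrt K\rfloor$. As $K\to\infty$, we have $\beta\to0$ and $NA^p\to0$ for each $p>2$. Let $\tau=r/s\in(0,1)$, let $Q$ be the convex hull of the indicators of the sets in $\cS$, and put
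$$
\|x\|_{[K]}=\max_{a\in Q}\Big(\sum_ia_i^{1-\tau}|x_i|^r\Big)^{1/r}.
$$
As a maximum of weighted $\ell_r$-seminorms, this norm is $r$-convex.

To check $s$-concavity, take vectors $x^j$ with maximizers $a^j$, normalized so that the numbers $\lambda_j=\|x^j\|_{[K]}^s$ sum to 1. Let $a=\sum_j\lambda_ja^j\in Q$ and $y=(\sum_j|x^j|^s)^{1/s}$. By H\"older's inequality,
$$
\|y\|_{[K]}^r\geq\sum_ia_i^{1-\tau}y_i^r\geq\sum_i\sum_j(\lambda_ja_i^j)^{1-\tau}|x_i^j|^r=\sum_j\lambda_j^{1-\tau}\lambda_j^\tau=1.
$$
Let $E$ be the $\ell_r$-sum of these spaces over all large $K$. It is $r$-convex and, by Minkowski's inequality, $s$-concave.

With $\|\cdot\|$ given by (\ref{setnorm}), we have $\|x\|\leq\|x\|_{[K]}\leq\|x\|^{1-\tau}\|x\|_r^\tau$, the second inequality being H\"older's. So (\ref{large}) remains valid for $\|\cdot\|_{[K]}$. By (\ref{mean}), the variable $\|\phi(Z')\|_r^r\leq\sum_i\phi(Z_i')$ has $L_2$-norm at most $3\beta K$. Together with (\ref{small}) and H\"older's inequality, this gives
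$$
\bE\|\phi(Z')\|_{[K]}^p\leq(10\beta^{2-\tau}K)^{p/r}.
$$
Suppose that $E$ has a $(p,M)$-smooth norm within some distortion $D$ of its own. For all large $K$, Lemma \ref{lemwalk} then applies to $\|\cdot\|_{[K]}$ and yields $(20\beta^{1-\tau})^{-p/r}\leq2eD^p$. This is impossible, since $\beta\to0$. \qed

\subsection{Technical lemmas}
\begin{lemma}[Lindeberg's replacement]\label{lemlind}
Let $\mfn$ be $(p,M)$-smooth, and let $F=\mfn^p$. Let $X_i,Y_i$, $i\leq m$, be independent random vectors with finite $p$-th moments, where $X_i$ and $Y_i$ have the same mean and covariance. Then
$$
\bE F\Big(\sum_iX_i\Big)\leq\bE F\Big(\sum_iY_i\Big)+M\sum_i\big[\bE F(X_i)+\bE F(Y_i)\big].
$$
\end{lemma}
{\bf Proof.} For each $x$ we have $\bE P_x(X_i)=\bE P_x(Y_i)$. By (\ref{smooth}), $\bE F(x+X_i)\leq\bE F(x+Y_i)+M[\bE F(X_i)+\bE F(Y_i)]$. Apply this conditionally with $x=\sum_{l<i}X_l+\sum_{l>i}Y_l$, and sum over $i$. \qed

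\begin{lemma}\label{lemgauge}
Let $H$ be an even convex $C^2$ function on $\bR^n$, with $H(0)=0$ and $\{H\leq1\}$ bounded. Let $\mfn$ be the gauge of this set. Assume that for all $x,y\in\{H\leq1\}$ and all $h$,
$$
H''(x)[h,h]\leq a\,\mfn^2(h),\qquad|H''(x)[h,h]-H''(y)[h,h]|\leq b\,\mfn^\alpha(x-y)\mfn^2(h).
$$
Then $\mfn$ is $(p,O(1)(a^2+b))$-smooth.
\end{lemma}
{\bf Proof.} All vectors and multilinear forms are measured in the norm $\mfn$. Let $\Sigma$ be its unit sphere. Since $H'(0)=0$ and $H=1$ on $\Sigma$, we have $a\geq2$, and $H'$ has norm at most $a$ on $\Sigma$. On $\Sigma$ the function $c(x)=H'(x)[x]$ is at least 1 by convexity, and it is $2a$-Lipschitz.

By the implicit function theorem applied to $H(x/\mfn(x))=1$, the norm $\mfn$ is $C^2$ outside the origin. Differentiating this identity gives, for $x\in\Sigma$,
$$
\mfn'(x)=\frac{H'(x)}{c(x)},\qquad\mfn''(x)[h,h]=\frac{H''(x)[\Pi_xh,\Pi_xh]}{c(x)},\qquad\Pi_xh=h-\mfn'(x)[h]\,x.
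$$
The form $\mfn'(x)$ has norm 1. The identity
$$
c(x)[\mfn'(x)-\mfn'(y)]=H'(x)-H'(y)+[c(y)-c(x)]\mfn'(y)
$$
shows that $\mfn'$ is $3a$-Lipschitz on $\Sigma$. Hence $\Pi_x$ has norm at most 2 and is $O(1)a$-Lipschitz there.

On $\Sigma$, the Hessian $T$ of $\mfn^p$ equals $p\,\mfn''+p(p-1)\mfn'\otimes\mfn'$. By the above, it is bounded by $O(1)a$ and is $\alpha$-H\"older with constant $O(1)(a^2+b)$. Moreover, $T$ is homogeneous of degree $\alpha$. For $0<\mfn(y)\leq\mfn(x)$, writing $\hat x=x/\mfn(x)$ and $\hat y=y/\mfn(y)$, we have
$$
T(x)-T(y)=[\mfn^\alpha(x)-\mfn^\alpha(y)]T(\hat x)+\mfn^\alpha(y)[T(\hat x)-T(\hat y)]
$$
and $\mfn(y)\mfn(\hat x-\hat y)\leq2\mfn(x-y)$. Thus $\mfn^p$ is $C^2$ on $\bR^n$, with $T(0)=0$, and $T$ is globally $\alpha$-H\"older with constant $O(1)(a^2+b)$. Taylor's formula gives (\ref{smooth}). \qed

\paragraph{Example.} Let $H(x)=\sum_i|x_i|^q$ with $q\geq4$. The second and third derivatives of $|x_i|^q$ have Euclidean norms at most $q^2|x_i|^{q-2}$ and $O(1)q^3|x_i|^{q-3}$. By H\"older's inequality, the lemma applies with $a=q^2$ and $b=O(1)q^3$. Hence $(\sum_i|x_i|^q)^{1/q}$ is $(p,O(1)q^4)$-smooth.

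\begin{thebibliography}{99}
\bibitem{BDF} A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. In {\sl Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms}, 2012.
\bibitem{BF} R. Bonic, J. Frampton. Smooth functions on Banach manifolds. {\sl J. Math. Mech.} 15 (1966), 877--898.
\bibitem{DGZ} R. Deville, G. Godefroy, V. Zizler. {\sl Smoothness and Renormings in Banach Spaces}. Longman, 1993.
\bibitem{FWZ} M. Fabian, J. H. M. Whitfield, V. Zizler. Norms with locally Lipschitzian derivatives. {\sl Israel J. Math.} 44 (1983), 262--276.
\bibitem{GHIM} M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. In {\sl Proc. 20th ACM--SIAM Symposium on Discrete Algorithms}, 2009.
\bibitem{HJ} P. H\'ajek, M. Johanis. {\sl Smooth Analysis in Banach Spaces}. De Gruyter, 2014.
\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In {\sl Studies and Essays Presented to R. Courant}, Interscience, 1948, 187--204.
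\bibitem{JN08} A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
\bibitem{JN20} A. Juditsky, A. Nemirovski. {\sl Statistical Inference via Convex Optimization}. Princeton University Press, 2020.
\bibitem{JN22} A. Juditsky, A. Nemirovski. Aggregating regular norms. arXiv preprint, October 2022.
\bibitem{Kur} J. Kurzweil. On approximation in real Banach spaces. {\sl Studia Math.} 14 (1954), 214--231.
\bibitem{Led} M. Ledoux. Sur une in\'egalit\'e de H. P. Rosenthal et le th\'eor\`eme limite central dans les espaces de Banach. {\sl Israel J. Math.} 50 (1985), 290--318.
\bibitem{MT} R. P. Maleev, S. L. Troyanski. Smooth norms in Orlicz spaces. {\sl Canad. Math. Bull.} 34 (1991), 74--82.
\bibitem{NZ} D. Nedelcheva, B. Zlatanov. No LUR renorming of $\ell_p$ is three times G\^ateaux differentiable for $2<p<3$. arXiv:2611.39823, 2026.
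\end{thebibliography}
\end{document}
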